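\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{conj}{Conjecture}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{informal}[1]{\medskip\noindent\textbf{#1} (Informal).\itshape}{\par\medskip}

\title{A tight computational separation between online and statistical local learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite class $\HH$ can be learned with regret $O(\sqrt{T\log|\HH|})$ in $T$ rounds, whether the examples are independent or adversarial. We show that these two settings differ for polynomial time algorithms, even if the adversary must announce its queries in advance and present them in random order.

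The separating problem is an instance of online local learning with $2n$ items and $L$ labels. On independent examples from any distribution, a regularized semidefinite program has regret $O(\sqrt{nT}\log^{3/2}L)$. On a shuffled list of examples, polynomial time algorithms have regret $\Omega(L^{1/4}\sqrt{nT})$, under a standard conjecture about refuting random constraint satisfaction problems. For a suitable $L$, this is $\Omega(n^{1/3}T^{2/3})$. Under the planted sparse vector conjecture, the gap between the two settings is polynomial in $n$.

The exponent $2/3$ is the largest possible. For every class, an efficient agnostic learner with error $\sqrt{d/m}$ on $m$ examples, proper or not, yields efficient transductive and random order learners with regret $O(d^{1/3}T^{2/3})$.
\end{abstract}

\section{Introduction}

In online local learning \citep{christiano}, a learner is repeatedly shown two items, assigns them labels from a set of size $L$, and competes with the best fixed labeling of all the items. With $n$ items and $T$ rounds, exponential weights has regret $O(\sqrt{nT\log L})$. \citet{aclr} proved that polynomial time algorithms can reach $O(\sqrt{nLT})$, and that the exponent of $L$ cannot be lowered if planted clique is hard. Once the clique is fixed, the payoffs in their hard instance are independent across rounds. This leaves a basic question open. Does an adversary create computational difficulty beyond what is already present in learning from independent samples?

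We study the question in the following standard game. A class $\HH$ of functions $h:\mathcal X\to[-1,1]$ is known. In round $t$ the learner sees a query $x_t$, predicts $f_t\in[-1,1]$, is told a sign $\sigma_t$, and earns $\sigma_tf_t$. Its regret is
\[
\E\Big[\OPT-\sum_{t=1}^T\sigma_tf_t\Big],\qquad \OPT=\max_{h\in\HH}\sum_{t=1}^T\sigma_th(x_t).
\]
In the \emph{i.i.d.} model, the examples $(x_t,\sigma_t)$ are drawn from an unknown distribution. In the \emph{random order} model, an adversary fixes a list of $T$ examples, which is then shuffled. In the \emph{transductive} model, the adversary fixes the list and its order, and announces $x_1,\dots,x_T$ at the start. The last two are mild forms of adversarial online learning.

\citet{kk} converted efficient \emph{proper} agnostic learners into efficient transductive learners with regret of order $T^{3/4}$. Given efficient empirical risk minimization, \citet{cbs} obtained the statistical rate $\sqrt T$. Neither result covers general improper learners, and improper learning is the point of the local framework, where finding the best labeling is NP-hard. In the other direction, the separations of \citet{blum} and \citet{hk} need the future queries to be hidden. We show that improper learners admit no conversion that preserves the rate, and we find the best exponent that a conversion can achieve.

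Our problem is the following. Let $q$ be a power of $2$. The projective plane over $\mathbb F_q$ has $L=q^2+q+1$ points and $L$ lines. A line has $q+1$ points, and two lines share exactly one. Let $n$ be a multiple of $L$. Give each $j\in[n]$ a public point $p(j)$, using every point $n/L$ times. The class $\HH_{n,q}$ consists of the $n\times n$ matrices
\[
h(i,j)=y_j\cdot\mathbf 1[p(j)\in a_i],\qquad a_1,\dots,a_n\text{ lines},\quad y_1,\dots,y_n\in\{\pm1\}.
\]
This is online local learning in which each row is labeled by a line and each column by a sign. Without a limit on running time, the regret is $O(\sqrt{nT\log q})$ in all the models above. For efficient algorithms we prove two lower bounds.

\begin{informal}{Theorem~\ref{t:csp}}
If random CSPs with the Hadamard predicate are hard to refute, then for $T\ge nq^3$, polynomial time learners for $\HH_{n,q}$ have regret $\Omega(\sqrt{qnT})$. This holds even if the list is shuffled and the queries are announced. At $T=nq^3$ the bound is $\Omega(n^{1/3}T^{2/3})$.
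\end{informal}

\begin{informal}{Theorem~\ref{t:psv}}
If the planted sparse vector problem is hard, the bound $\Omega(\sqrt{qnT})$ also holds with $q=n^{\Omega(1)}$ and $T=n^2$.
\end{informal}

Our main technical result is that this hardness disappears when the examples are independent.

\begin{informal}{Theorem~\ref{t:iid}}
For every distribution of examples, a polynomial time learner for $\HH_{n,q}$ has regret $O(\sqrt{nT}\log^{3/2}q)$ in the i.i.d.\ model.
\end{informal}

So sampling with replacement and sampling without replacement lead to different computational problems. The last theorem shows that no class separates them by a larger exponent.

\begin{informal}{Theorem~\ref{t:convert}}
For any class, an efficient agnostic learner with error $\sqrt{d/m}$ on $m$ examples gives efficient random order and transductive learners with regret $O(d^{1/3}T^{2/3})$.
\end{informal}

These results also concern how efficient learners are designed. The usual method is to enlarge the class to a tractable convex set and bound the Rademacher complexity or the regret of that set \citep{ss,hks,rs}. Under either conjecture, no tractable superset of $\HH_{n,q}$ has Rademacher complexity small enough to explain Theorem~\ref{t:iid}. Along the way we show that efficient transductive regret \emph{equals} the best efficiently certifiable bound on Rademacher complexity, up to an additive $1$ (Lemma~\ref{l:cert}). Batch learning is known to be equivalent to forms of refutation as well \citep{vadhan,kl}. Our separation shows that refuting all lists of examples, and not only i.i.d.\ samples, has a polynomial cost.

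\subsection{Techniques}

The lower bound turns a learner into a refutation algorithm, as in \citet{aclr} and \citet{dls}. What is specific here is one observation: every character of $\mathbb F_q^3$ equals $1$ on a whole projective line. A satisfiable instance of the Hadamard CSP therefore looks like a list of random signs, yet agrees with a matrix in $\HH_{n,q}$ wherever that matrix is nonzero. The signs on the zero entries conceal the agreement, because they correlate with $y$ \emph{less} than independent noise would. This is a form of quiet planting \citep{bkw}. A related effect separates robust from ordinary sparse PCA \citep{dkns}.

The algorithm is empirical risk minimization over a semidefinite relaxation, with a ridge penalty on the row vectors. It can overfit by far more than the error we are aiming for. We show that the overfit is essentially at most a fixed amount $F$, whatever column vectors are chosen. We then show that the best matrix in $\HH_{n,q}$ can be padded on its zero entries so that it also overfits by $F$. The two terms cancel. The padding step uses independence: sampling noise adds its variance to a second moment, and no distribution can remove it. That noise contributes a nearly constant term to the Gram matrix of an unbalanced matrix is familiar from bipartite block models \citep{fp}. Here we need an agnostic and distribution-free version, which we obtain by grouping the points of the plane according to their weights.

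The conversion combines the martingale predictor of \citet{cover} with the clipping reduction of \citet{co}. Clipping removes the stability requirement that an arbitrary improper learner would violate.

\subsection{The random CSP and planted sparse vector problems}

\subsubsection{Random CSPs}

Let $k=2^r-1$. The \emph{Hadamard predicate} accepts $2^r$ strings in $\{\pm1\}^k$, namely the tables of the characters of $\mathbb F_2^r$ on the nonzero vectors. A clause consists of distinct variables $\ell_1,\dots,\ell_k\in[N]$ and signs $b_1,\dots,b_k$. An assignment $x\in\{\pm1\}^N$ satisfies it if the predicate accepts $(b_1x_{\ell_1},\dots,b_kx_{\ell_k})$. In a random instance, the clauses are independent and uniform. We say that a randomized algorithm \emph{refutes} random instances if, with probability $1-o(1)$ in each case, it rejects a random instance and accepts any given instance in which $3/4$ of the clauses can be satisfied.

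\begin{conj}\label{c:csp}
For all constants $k=2^r-1\ge3$ and $C$, no polynomial time algorithm refutes random instances of the Hadamard CSP with $N$ variables and $CN$ clauses.
\end{conj}

The predicate supports a pairwise uniform distribution, so this is a special case of the hypothesis of \citet{bks}, taken for randomized algorithms. It is supported by sum-of-squares lower bounds \citep{tulsiani,kmow} and statistical query lower bounds \citep{fpv}. Gaussian elimination does not apply, since a quarter of the clauses may be violated.

\subsubsection{Planted sparse vector}

The input is $z_1,\dots,z_N\in\mathbb R^D$. In the random case these are independent standard Gaussians. In the planted case, a unit vector $\theta$ is drawn uniformly and
\[
z_\ell\sim \mathcal N\big(\xi_\ell\theta/\sqrt2,\ I-\theta\theta^\top/2\big)
\]
independently. Here the $\xi_\ell$ are independent, equal to each of $\pm\rho^{-1/2}$ with probability $\rho/2$, and zero otherwise. Thus $(\ip{z_\ell}{\theta})_\ell$ is a sparse vector plus Gaussian noise.

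\begin{conj}\label{c:psv}
Fix $\epsilon>0$. Along any sequence of parameters with $\rho\to0$, $D\le N$ and $\rho D\ge N^{1/2+\epsilon}$, no polynomial time algorithm distinguishes the two cases with probability $1-o(1)$.
\end{conj}

This threshold was proposed by \citet{mw}, who prove low-degree lower bounds for closely related priors. See also the statistical query bounds of \citet{dh}.

\section{Computational lower bounds for shuffled lists}

In this section, ``learner'' means a learner for $\HH_{n,q}$ that receives a fixed list in uniformly random order and is told all the queries at the start. A lower bound in this setting applies to both the random order and the transductive model. Both reductions use the same test.

\begin{lem}\label{l:test}
Suppose a learner has regret at most $R$. Fix $T$ queries, and draw their signs $\sigma$ from a distribution that depends on an input $I$. Let $A$ be the learner's average payoff over $T$ runs, which are independent given $I$.
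\begin{enumerate}
\item For every $I$, $\E[A\mid I]\ge\E[\OPT\mid I]-R$ and $\mathrm{Var}(A\mid I)\le T$.
\item If $I$ is random and $\sigma$ is marginally uniform on $\{\pm1\}^T$, then $\E A^2\le T$.
\end{enumerate}
\end{lem}
\begin{proof}
The first part follows from the definition of regret, since each run earns a total in $[-T,T]$. In the second, the payoffs $\sigma_tf_t$ of one run are martingale differences bounded by $1$. Each run thus has second moment at most $T$, and by convexity so does the average.
\end{proof}

\subsection{CSP-based hardness}

\begin{thm}\label{t:csp}
Let $T\ge nq^3$. A learner with regret at most $\frac1{10}\sqrt{qnT}$ can be used, with $T$ runs and $\mathrm{poly}(T)$ additional time, to refute random instances of the Hadamard CSP of arity $k=q^3-1$ with $n/L$ variables and $n$ clauses.
\end{thm}
\begin{proof}
Index the positions of a clause by the nonzero vectors $u\in\mathbb F_q^3$, and write $[u]$ for the projective point spanned by $u$. Identify rows with clauses. Identify columns with pairs $(\ell,p)$ of a variable and a point, the public point of $(\ell,p)$ being $p$.

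Let $K$ be the largest odd integer with $nkK\le T$, so $K\ge T/(3nq^3)$. For each clause $i$ and position $u$, with variable $\ell_{i,u}$ and sign $b_{i,u}$, query the entry $(i,(\ell_{i,u},[u]))$ exactly $K$ times. Draw these $K$ signs uniformly, conditioned on their majority being $b_{i,u}$. Their sum has expectation $\beta b_{i,u}$, where $\beta\ge\sqrt{K/2}$ by Khintchine's inequality. Fill any remaining rounds with an arbitrary query and uniform signs. Accept if the average $A$ of Lemma~\ref{l:test} is at least $\frac1{40}\sqrt{qnT}$.

In a random instance, all signs are uniform and independent given the queries. So we accept with probability $O(1/(qn))$.

Now let $x$ satisfy at least $3n/4$ clauses, and set $y_{(\ell,p)}=x_\ell$. Every character of $\mathbb F_q^3$ has the form $u\mapsto(-1)^{\mathrm{Tr}\ip wu}$ for some $w\in\mathbb F_q^3$. It equals $1$ on $\{u:\ip wu=0\}$, which contains a two-dimensional subspace. So for each satisfied clause $i$ there is a line $a_i$ with
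\[
b_{i,u}\,x_{\ell_{i,u}}=1\quad\text{for all $q^2-1$ vectors $u$ with }[u]\in a_i .
\]
Such a row earns $\beta(q^2-1)$ in expectation. Give the other rows arbitrary lines. Each of them loses at most $\beta(q^2-1)$ in expectation. Therefore
\[
\E\,\OPT\ge\frac n2(q^2-1)\sqrt{K/2}\ge\frac{3}{8\sqrt6}\sqrt{qnT}\ge\frac3{20}\sqrt{qnT}.
\]
Hence $\E A\ge\frac1{20}\sqrt{qnT}$, and by Chebyshev's inequality we reject with probability $O(1/(qn))$.
\end{proof}

\begin{cor}\label{cor:csp}
Assume Conjecture~\ref{c:csp}. Fix $q$ and a polynomial $T(n)\ge nq^3$. No polynomial time learner has regret at most $\frac1{10}\sqrt{qnT}$ for all large $n$. For $T=nq^3$, this bound equals $\frac1{10}n^{1/3}T^{2/3}$.
\end{cor}

\subsection{Planted sparse vector hardness}

Conjecture~\ref{c:csp} concerns constant arity, so Corollary~\ref{cor:csp} fixes $q$ before letting $n$ grow. The second conjecture lets them grow together.

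\begin{thm}\label{t:psv}
Assume Conjecture~\ref{c:psv}. There is a constant $c>0$ such that, with $n=L^6$ and $T=n^2$, no polynomial time learner has regret at most $c\sqrt{qnT}$ for all large $q$. Here $\sqrt q=\Theta(n^{1/24})$.
\end{thm}

The proof is in Appendix~\ref{a:proofs}.

\section{Near optimal regret on independent examples}

For a distribution of examples, write $\val(f)=\E[\sigma f(x)]$.

\begin{thm}\label{t:iid}
Given $m$ independent examples from any distribution on $[n]^2\times\{\pm1\}$, one can compute in time $\mathrm{poly}(n,m)$ a matrix $\hat f\in[-1,1]^{n\times n}$ with
\[
\E\,\val(\hat f)\ \ge\ \max_{h\in\HH_{n,q}}\val(h)-O\Big(\sqrt{n/m}\,\log^{3/2}q\Big).
\]
Consequently, regret $O(\sqrt{nT}\log^{3/2}q)$ is achievable in polynomial time in the i.i.d.\ model.
\end{thm}

All implied constants are absolute. We work with three independent samples, each of Poisson size with mean $m\ge n$. This loses only a constant factor: $6m$ examples supply these samples except with probability $e^{-m}$, and the theorem is trivial for fewer than $6n$ examples. Put
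\[
s=\sqrt{m/n},\qquad\lambda=2\ln L,\qquad\text{so that}\qquad ns=m/s=\sqrt{nm}.
\]

We use three standard inequalities. For the last two, see \citet[Theorems 2.8.1 and 3.5.1]{vershynin}.
\begin{itemize}
\item[(F1)] Let $X$ be the sum of a Poisson($v$) number of i.i.d.\ signs of any bias. Then $\mathrm{Var}\,X=v$ and $\Pr[|X-\E X|\ge x]\le2\exp(-x^2/(2v+x))$.
\item[(F2)] If $X_r$ are independent, centered and have subexponential norms at most $b_r$, then for an absolute $c>0$,
\[
\textstyle\Pr[|\sum_r X_r|\ge x]\le2\exp\big(-c\min\{x^2/\sum_r b_r^2,\ x/\max_r b_r\}\big).
\]
\item[(F3)] For vectors $V_j$ of norm at most $1$, $\sum_{j,j'}M_{jj'}\ip{V_j}{V_{j'}}\le2\max_{y,y'\in\{\pm1\}^n}y^\top My'$.
\end{itemize}

\subsection{Grouping the points}

The relaxation will give each row one vector per point. This is wasteful when much of the row's weight lies on a few lines, and then we also need vectors shared along those lines. The next lemma finds them. We write $c(A)=\sum_{p\in A}c(p)$.

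\begin{lem}\label{l:group}
Given positive weights $c(p)$ on a set $H$ of points, one can efficiently find disjoint sets $G_a\subseteq a\cap H$, one for each line $a$, and numbers $t_p\ge\max\{\sqrt{c(p)},c(p)/s\}$, such that for every line $a$,
\[
\sum_{p\in G_a}\frac{c(p)}{t_p}\le s,\qquad\qquad\sum_{p\in(a\cap H)\setminus G_a}t_p\le\frac{c(H)}s+(3+2\ln q)\,s .
\]
\end{lem}
\begin{proof}
Start with all $G_a$ empty. While some line $a$ contains a nonempty set $A$ of unassigned points with
\begin{equation}\label{e:rule}
c(A)\ge s\max_{p\in A}\sqrt{c(p)},
\end{equation}
add $A$ to $G_a$. It suffices to try, for each line and threshold, all unassigned points of the line whose weight is at most the threshold. At the end, set $t_p=c(G_a)/s$ for $p\in G_a$, and $t_p=\sqrt{c(p)}$ for unassigned $p$. The lower bound on $t_p$ follows from \eqref{e:rule} for assigned points. An unassigned point has $\sqrt{c(p)}<s$, because its singleton violates \eqref{e:rule}, so the bound holds for it too. The first sum is $0$ or $s$.

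For the second sum, $a$ meets each other $G_{a'}$ in at most one point. So assigned points contribute at most $c(H)/s$. Unassigned points with $\sqrt{c(p)}\le s/q$ contribute at most $2s$. Let the remaining unassigned weights on $a$ be $c_1\ge\dots\ge c_k>s^2/q^2$, and let $R_l=c_l+\dots+c_k$. Since the process stopped, $R_l<s\sqrt{c_l}$. In particular $R_1<s^2$, and
\[
\sum_l\sqrt{c_l}\le s\sum_l\frac{c_l}{R_l}\le s\Big(1+\ln\frac{R_1}{R_k}\Big)\le s(1+2\ln q).\qedhere
\]
\end{proof}

\subsection{The regularized semidefinite program}

The first two samples are used to divide each row $i$ into \emph{blocks}. Within a row, we identify a set of points $A$ with the entries $\{(i,j):p(j)\in A\}$, and we drop $i$ from the notation. Let $c(A)$ and $c'(A)$ count the examples of the first and second sample that fall in $A$.

Let $H=\{p:c(p)\ge\lambda\}$ be the \emph{heavy} points, and let $\Lambda$ be the remaining \emph{light} points. Apply Lemma~\ref{l:group} to $c$ on $H$. Call \emph{top lines} the $\min\{\lceil s\rceil,L\}$ lines with the largest $c'(a\cap\Lambda)$. For a top line $a$, let $G'_a$ consist of its light points that lie on no other top line. For other lines, $G'_a=\emptyset$. Each block $r$ has a size $w_r$ and a penalty $\tau_r$:
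\[
\begin{array}{llll}
\text{kind}&r&w_r&\tau_r\\\hline
\text{point block}&\{p\},\ p\in H&c(p)&8\sqrt\lambda\,t_p\\
\text{line block}&G_a\ne\emptyset&c(G_a)&s+w_r/s\\
\text{line block}&G'_a\ne\emptyset&\max\{\lambda,c'(a\cap\Lambda)\}&s+w_r/s
\end{array}
\]
There are at most $3nL$ blocks. The point blocks are pairwise disjoint, and so are the line blocks. Every block satisfies
\begin{equation}\label{e:block}
w_r\ge\lambda,\qquad\tau_r\ge\max\{\sqrt{w_r},\,w_r/s\}.
\end{equation}

A \emph{solution} $P$ has a vector $U_r$ for each block and a vector $V_j$ for each column, all of norm at most $1$. It defines
\[
f_P(i,j)=\sum_{r\ni(i,j)}\ip{U_r}{V_j},\qquad\pen(P)=\sum_r\frac{\tau_r}2\|U_r\|^2,
\]
and we require $|f_P(i,j)|\le1$ for all entries. Let $\tilde S_{ij}$ be the sum of the signs that the third sample places on $(i,j)$. The algorithm finds a solution $\hat P$ that maximizes
\begin{equation}\label{e:sdp}
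\ip{\tilde S}{f_P}-\pen(P)
\end{equation}
to within an additive $1$, and outputs $\hat f=f_{\hat P}$. The objective and constraints are linear in the Gram matrix. The feasible set is bounded and has a small multiple of the identity in its interior, so this takes polynomial time.

\subsection{Accuracy of the block sizes}

Let $\tilde v(A)$ be $m$ times the probability that a query lies in $A$. Call a point $p$ of a row \emph{bad} if $\tilde v(p)>4\max\{\lambda,c(p)\}$. Call a set $a\cap\Lambda$ \emph{bad} if $\tilde v(a\cap\Lambda)>4\max\{\lambda,c'(a\cap\Lambda)\}$. An entry is bad if it belongs to a bad point or a bad set. Let $v(A)$ be the $\tilde v$-mass of the entries of $A$ that are not bad. By these definitions,
\begin{equation}\label{e:mass}
v(r)\le4w_r\ \text{ for every block }r,\qquad v(p)\le4\lambda\ \text{ for every light point }p.
\end{equation}
Fix a matrix $h\in\HH_{n,q}$ of maximum value, with lines $a_i$ and signs $y$. Let $W=\sum_rw_r$. Let $Y$ be the sum over all rows $i$ of $v((a_i\cap\Lambda)\setminus G'_{a_i})$.

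\begin{lem}\label{l:sizes}
The bad entries have expected $\tilde v$-mass $O(n)$. Moreover, $\E W=O(m\lambda)$ and $\E Y=O(ns\lambda)$.
\end{lem}
\begin{proof}
Fix a row. A Poisson variable of mean $x$ is below $x/4$ with probability at most $e^{-x/4}$. Also, $\Lambda$ is independent of the second sample. So each of the $2L$ candidate points and sets contributes expected bad mass at most $\sup_{x>4\lambda}xe^{-x/4}=4\lambda/L^2$. This is $O(1)$ per row.

Let $\mu=\max_{p\in\Lambda}c'(p)$, or $0$ if $\Lambda$ is empty. Given the first sample, a light point that is not a bad point has $\E e^{c'(p)}\le e^{7\lambda}$. The maximum over such points has expectation at most $\ln L+7\lambda$, and the bad points add $O(1)$ in expectation. So $\E\mu=O(\lambda)$.

Let $C$ and $C'$ be the row's total counts in the two samples. There are at most $2s$ top lines, and any two share one point. Hence
\begin{equation}\label{e:top}
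\sum_{a\text{ top}}c'(a\cap\Lambda)\le C'+2s^2\mu .
\end{equation}
The row therefore contributes at most $2C+C'+2s^2\mu+2s\lambda$ to $W$. Summing over rows gives $\E W=O(m\lambda)$.

If $a_i$ is a top line, then $G'_{a_i}$ omits at most $2s$ of its light points, and the row contributes at most $8s\lambda$ to $Y$. Otherwise there are at least $s$ top lines, and \eqref{e:top} gives $c'(a_i\cap\Lambda)\le C'/s+2s\mu$. The row then contributes at most $4(\lambda+C'/s+2s\mu)$. Summing gives $\E Y=O(ns\lambda)$.
\end{proof}

In the next two lemmas, the first two samples are fixed and expectations are over the third. Let $S$ be $\tilde S$ with its bad entries replaced by zero. Let $B=\E S$ and $Z=S-B$. The entries of $Z$ are independent, with variances $v(\{(i,j)\})$. For a block $r$, let $S_r,Z_r\in\mathbb R^n$ be the restrictions of its row to $r$. The quantity that will cancel is
\[
F=\sum_{r\text{ point block}}\frac{v(r)}{2\tau_r}.
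\]
For uniform queries and large $m$, it is of order $q\sqrt{nm/\lambda}$, far above our error budget.

\subsection{Bounding the overfit}

\begin{lem}\label{l:over}
$\E\sup_P\big[\ip Z{f_P}-\pen(P)\big]\le F+O(W/s+ns)$.
\end{lem}
\begin{proof}
Let $N_r$ count the examples that contribute to $S_r$. It is Poisson with mean $v(r)\le4w_r$, and $\|Z_r\|_1\le N_r+4w_r$. Set $\bar Z_r=Z_r\mathbf 1[N_r\le12w_r]$. Since $\E e^{N_r}\le e^{7w_r}$ and $w_r\ge\lambda$,
\[
\E\|Z_r-\bar Z_r\|_1\le16w_r\,\E e^{N_r-12w_r}\le16w_re^{-5w_r}=O(1/L^2).
\]
We have $\ip Z{f_P}=\sum_r\ip{U_r}{\sum_jZ_r(j)V_j}$. So replacing every $Z_r$ by $\bar Z_r$ changes the expected supremum by $O(n)$. After this replacement, maximize over each $U_r$ without constraints. This gives the upper bound
\[
\sum_{j,j'}M_{jj'}\ip{V_j}{V_{j'}},\qquad M=\sum_r\frac{\bar Z_r\bar Z_r^\top}{2\tau_r}.
\]

Consider first the mean of $M$. We have $\E\bar Z_r\bar Z_r^\top\preceq\E Z_rZ_r^\top$, which is diagonal with trace $v(r)$. So for every choice of the $V_j$, the contribution of $\E M$ is at most $\sum_rv(r)/(2\tau_r)$. The point blocks give $F$, and the line blocks give at most $2W/s$.

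By (F3), the contribution of $M-\E M$ is at most $2\max_{u,u'}u^\top(M-\E M)u'$, over sign vectors $u,u'$. Fix $u$ and $u'$. We always have $|\ip{\bar Z_r}u|\le16w_r$. Together with (F1), this gives
\[
\Pr[|\ip{\bar Z_r}u|\ge x]\le2e^{-x^2/(24w_r)}\quad\text{for all }x>0 .
\]
Thus $\ip{\bar Z_r}u\ip{\bar Z_r}{u'}/(2\tau_r)$, once centered, has subexponential norm $O(w_r/\tau_r)$. By \eqref{e:block}, this is $O(\min\{\sqrt{w_r},s\})$. The terms of the point blocks are independent, and so are those of the line blocks. Apply (F2) to each of the two families, with a union bound over the $4^n$ pairs $u,u'$. The expected maximum is $O(\sqrt{nW}+ns)=O(W/s+ns)$.
\end{proof}

\subsection{Padding the comparator}

\begin{lem}\label{l:pad}
There is a solution $P^*$, depending on the third sample, with
\[
\E\big[\ip S{f_{P^*}}-\pen(P^*)\big]\ge\ip Bh+F-Y-O\big(\sqrt\lambda\,(W/s+ns\log q)\big).
\]
\end{lem}
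\begin{proof}
All vectors are one-dimensional, and $V_j=y_j$. In row $i$, choose the $U_r$ as follows.
\begin{enumerate}
\item The line blocks $G_{a_i}$ and $G'_{a_i}$, if present, get $1$. Other line blocks get $0$.
\item Point blocks inside $G_{a_i}$ get $0$.
\item The other point blocks on $a_i$ get $1$.
\item Each point block off $a_i$ gets the $u\in[-1,1]$ that maximizes $u\ip{S_r}y-\tau_ru^2/2$.
\end{enumerate}
Each entry receives at most one nonzero term, so $P^*$ is a solution. Rules 1--3 reproduce $h$, except on light points of total $v$-mass $Y$. Before penalties, they therefore earn at least $\ip Bh-Y$ in expectation. It remains to account for their penalties and for each point block's share $v(r)/(2\tau_r)$ of $F$.

The penalties from rule 1 total at most $ns+W/s$. Rule 2 gives up the shares of the points in $G_{a_i}$. By \eqref{e:mass} and Lemma~\ref{l:group}, these total at most $\sum_{p\in G_{a_i}}2c(p)/t_p\le2s$ per row. A block under rule 3 pays $\tau_r/2$ and gives up its share, which is at most $\tau_r/2$. By Lemma~\ref{l:group}, the total over all rows is $O(\sqrt\lambda(W/s+ns\log q))$.

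We now show that a block under rule 4 earns its share, up to $O(s/L^2)$. Summed over all blocks this error is $O(ns)$, which will prove the lemma. Drop the subscript $r$, write $v=v(r)$, and let $X=\ip{S_r}y$. It has variance $v$ and some mean $b$. The block earns $\psi(X)$, where
\[
\psi(x)=\max_{|u|\le1}\Big(ux-\frac{\tau u^2}2\Big)=\frac{x^2-(|x|-\tau)_+^2}{2\tau}
\]
is even and convex. If $|b|>\tau/2$, Jensen's inequality gives $\E\psi(X)\ge\tau/8\ge v/(2\tau)$, since $\tau^2\ge64w\ge16v$.

Suppose instead that $|b|\le\tau/2$. Let $x_0=4\sqrt{\lambda w}$, which is at most both $\tau/2$ and $4w$. Then $(|X|-\tau)_+\le(|X-b|-x_0)_+$. By (F1), for $x\ge x_0$ we have $\Pr[|X-b|\ge x]\le2e^{-\beta x}$ with $\beta=\frac13\sqrt{\lambda/w}$. Integrating,
\[
\E(|X|-\tau)_+^2\le4e^{-\beta x_0}/\beta^2=O(we^{-\lambda}).
\]
Finally, $\E X^2\ge v$ and $w/\tau\le s$, so $\E\psi(X)\ge v/(2\tau)-O(s/L^2)$.
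\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:iid}]
Let $\tilde B=\E\tilde S$, so that $m\,\val(f)=\ip{\tilde B}f$. Let $\Delta=\|\tilde S-S\|_1+\|\tilde B-B\|_1$, with entrywise norms. By Lemma~\ref{l:sizes}, $\E\Delta=O(n)$. All matrices $f_P$ are bounded by $1$, so the near optimality of $\hat P$ in \eqref{e:sdp} gives
\begin{align*}
\ip B{\hat f}&=\big[\ip S{\hat f}-\pen(\hat P)\big]-\big[\ip Z{\hat f}-\pen(\hat P)\big]\\
&\ge\big[\ip S{f_{P^*}}-\pen(P^*)\big]-\sup_P\big[\ip Z{f_P}-\pen(P)\big]-2\Delta-1 .
\end{align*}
Take expectations over the third sample and apply Lemmas~\ref{l:over} and~\ref{l:pad}. The two copies of $F$ cancel. Replacing $B$ by $\tilde B$ costs another $2\Delta$. Averaging over the first two samples with Lemma~\ref{l:sizes},
\[
m\big(\val(h)-\E\,\val(\hat f)\big)=O(ns\log^{3/2}q),
\]
which is the first claim.

For the regret bound, predict in round $t$ with the matrix trained on the first $t-1$ examples. The expected payoff is at least $T\val(h)-O(\sqrt{nT}\log^{3/2}q)$. The class has at most $(2L)^n$ members, so Hoeffding's inequality gives $\E\,\OPT\le T\val(h)+\sqrt{2Tn\ln(2L)}$.
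\end{proof}

\section{A matching conversion from batch to online}

In this section $\HH$ is any class of $[-1,1]$-valued functions.

\begin{thm}\label{t:convert}
Suppose that an algorithm, given $m\le T$ independent examples from any distribution, outputs $f:\mathcal X\to[-1,1]$ with $\E\,\val(f)\ge\max_{h\in\HH}\val(h)-\epsilon$. Then there are a random order learner and a transductive learner with regret at most $m+\epsilon T+1$. Each uses $\mathrm{poly}(T)$ time, calls to the algorithm and evaluations of its outputs. In particular, error $\sqrt{d/m}$ for all $m$ gives regret $2d^{1/3}T^{2/3}+2$ for $T\ge d$.
\end{thm}

Fix the queries $x_1,\dots,x_T$, and write $\OPT(\zeta)$ for the optimum when the signs are $\zeta\in\{\pm1\}^T$. A \emph{certifier} is a randomized algorithm that maps $\zeta$ to a number in $[-3T,3T]$, whose expectation $\Phi(\zeta)$ is at least $\OPT(\zeta)$ for every $\zeta$. Its \emph{cost} is the average of $\Phi$ over uniform $\zeta$. The cost is an upper bound on the Rademacher complexity of $\HH$ on these queries.

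\begin{lem}\label{l:cert}
A transductive learner with regret $R\le2T$ gives a certifier of cost $R$. A certifier of cost $R$ gives a transductive learner with regret at most $R+1$ that makes $O(T^5)$ calls to it.
\end{lem}
\begin{proof}
For the first claim, run the learner on $\zeta$ and output its payoff plus $R$. The payoff has mean zero when $\zeta$ is uniform.

For the second, let $\Phi_t(\zeta_1,\dots,\zeta_t)$ be the average of $\Phi$ over the remaining signs. Let $z_t=\frac12(\Phi_t(\zeta_{<t},1)-\Phi_t(\zeta_{<t},-1))$. Then $\Phi_t-\Phi_{t-1}=z_t\zeta_t$, so for every $\zeta$ and $h$,
\begin{equation}\label{e:cover}
\sum_t\zeta_t\big(h(x_t)-z_t\big)\le\OPT(\zeta)-\Phi(\zeta)+R\le R .
\end{equation}
The numbers $z_t$ may lie far outside $[-1,1]$, so the learner builds its own sequence $\zeta$. In round $t$ it averages $O(T^4)$ calls to obtain $\hat z_t$ with $\E|\hat z_t-z_t|\le1/T$. It predicts the point $f_t$ of $[-1,1]$ nearest to $\hat z_t$. After seeing $\sigma_t$, it sets $\gamma_t=0$ if $\sigma_t\hat z_t>1$, and $\gamma_t=\sigma_t$ otherwise. It then draws a sign $\zeta_t$ with mean $\gamma_t$.

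For every $u\in[-1,1]$ we have $\sigma_t(u-f_t)\le\gamma_t(u-\hat z_t)$. Indeed, $\sigma_tf_t=1$ in the first case, and $\sigma_tf_t\ge\sigma_t\hat z_t$ in the second. The list is fixed in advance, so for each $h$,
\[
\E\sum_t\sigma_t(h(x_t)-f_t)\le\E\sum_t\gamma_t(h(x_t)-z_t)+1=\E\sum_t\zeta_t(h(x_t)-z_t)+1\le R+1
\]
by \eqref{e:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:convert}]
We may assume $\epsilon\le2$. Given signs $\zeta$, draw $m$ indices from $[T]$ with replacement, train $f$ on the corresponding examples, and output $\sum_t\zeta_tf(x_t)+\epsilon T$. The guarantee for the uniform distribution on the list shows that this is a certifier. When $\zeta$ is uniform, the signs at the indices not drawn are independent of $f$. So the cost is at most $m+\epsilon T$, and Lemma~\ref{l:cert} gives the transductive learner.

In random order, again draw $m$ indices with replacement. Rename their distinct values $1,2,\dots$ in order of first appearance. Since the list is shuffled, the examples in these positions are independent uniform draws from it, and all of them arrive in the first $m$ rounds. Predict $0$ in those rounds, then train $f$ and follow it. On the whole list $f$ earns at least $\OPT-\epsilon T$ in expectation, and we give up at most $m$ of this.
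\end{proof}

For $\HH_{n,q}$, Theorem~\ref{t:iid} gives $d=O(n\log^3q)$. At $T=nq^3$, a conversion with regret $O(d^{1-\alpha}T^\alpha)$ would give $O(nq^{3\alpha}\log^3q)$. If $\alpha<2/3$, this contradicts Corollary~\ref{cor:csp} for a large enough constant $q$. So under Conjecture~\ref{c:csp}, the exponent in Theorem~\ref{t:convert} is optimal.

The factor $\sqrt q$ in Theorem~\ref{t:csp} is also tight for transductive learners. Every $h\in\HH_{n,q}$ is a matrix of inner products between row vectors of norm $\sqrt{q+1}$ and unit column vectors. Maximizing over all such matrices, and capping the result at $T$, gives a certifier. Its cost is $O(\sqrt{qnT})$ by Grothendieck's and Hoeffding's inequalities.

\section{Conclusion and open problems}

Under average-case assumptions, an efficient agnostic learner at the rate $\sqrt{d/m}$ guarantees efficient regret $d^{1/3}T^{2/3}$ on shuffled or announced lists, and no better exponent. A local learning problem attains the gap.

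Our matrices take the three values $-1,0,1$, and the padding argument uses the room that the zeros leave. We do not know whether a class of $\pm1$-valued functions gives the same separation.

Our lower bounds rest on conjectures about random instances. It would be interesting to obtain a separation from one-way functions, ideally with $d=T^{o(1)}$. Finally, Lemma~\ref{l:cert} identifies efficient transductive regret with a certification problem for each fixed list of queries. We do not know a similar description of the efficient regret of local learning when the queries are not announced.

\begin{thebibliography}{99}\small
\bibitem[Awasthi et al.(2015)]{aclr} P. Awasthi, M. Charikar, K. A. Lai and A. Risteski. Label optimal regret bounds for online local learning. COLT, 2015.
\bibitem[Bandeira et al.(2020)]{bkw} A. S. Bandeira, D. Kunisky and A. S. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.
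\bibitem[Barak et al.(2013)]{bks} B. Barak, G. Kindler and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. ITCS, 2013.
\bibitem[Blum(1994)]{blum} A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. SIAM J. Comput., 1994.
\bibitem[Cesa-Bianchi and Shamir(2011)]{cbs} N. Cesa-Bianchi and O. Shamir. Efficient online learning via randomized rounding. NIPS, 2011.
\bibitem[Christiano(2014)]{christiano} P. Christiano. Online local learning via semidefinite programming. STOC, 2014.
\bibitem[Cover(1965)]{cover} T. M. Cover. Behavior of sequential predictors of binary sequences. Fourth Prague Conference on Information Theory, 1965.
\bibitem[Cutkosky and Orabona(2018)]{co} A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.
\bibitem[Daniely et al.(2014)]{dls} A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. STOC, 2014.
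\bibitem[Ding and Hua(2023)]{dh} J. Ding and Y. Hua. SQ lower bounds for random sparse planted vector problem. arXiv:2301.11124.
\bibitem[d'Orsi et al.(2020)]{dkns} T. d'Orsi, P. K. Kothari, G. Novikov and D. Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. FOCS, 2020.
\bibitem[Feldman et al.(2015)]{fpv} V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.
\bibitem[Florescu and Perkins(2016)]{fp} L. Florescu and W. Perkins. Spectral thresholds in the bipartite stochastic block model. COLT, 2016.
\bibitem[Hazan et al.(2012)]{hks} E. Hazan, S. Kale and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
\bibitem[Hazan and Koren(2016)]{hk} E. Hazan and T. Koren. The computational power of optimization in online learning. STOC, 2016.
\bibitem[Kakade and Kalai(2005)]{kk} S. Kakade and A. T. Kalai. From batch to transductive online learning. NIPS, 2005.
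\bibitem[Kothari and Livni(2018)]{kl} P. K. Kothari and R. Livni. Improper learning by refuting. ITCS, 2018.
\bibitem[Kothari et al.(2017)]{kmow} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.
\bibitem[Mao and Wein(2021)]{mw} C. Mao and A. S. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.
\bibitem[Rakhlin and Sridharan(2015)]{rs} A. Rakhlin and K. Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. COLT, 2015.
\bibitem[Srebro and Shraibman(2005)]{ss} N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
\bibitem[Tulsiani(2009)]{tulsiani} M. Tulsiani. CSP gaps and reductions in the Lasserre hierarchy. STOC, 2009.
\bibitem[Vadhan(2017)]{vadhan} S. Vadhan. On learning vs.\ refutation. COLT, 2017.
\bibitem[Vershynin(2018)]{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
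\end{thebibliography}

\appendix
\section{Relegated proofs}\label{a:proofs}

\begin{proof}[Proof of Theorem~\ref{t:psv}]
Take $\rho=1/L$, $D=L^5$ and $N=L^7$. Then $\rho D=N^{4/7}$, so Conjecture~\ref{c:psv} applies. Also $n=LD$ and $N=Ln$.

Let $Q$ be the incidence matrix of lines and points, let $J$ be the all-ones matrix, and let $\alpha=1/(q+1+\sqrt q)$. From $QQ^\top=qI+J$ and $QJ=(q+1)J$, it follows that $O=(Q-\alpha J)/\sqrt q$ is orthogonal.

Give each row $i$ its own $L$ input vectors $z_a$, indexed by the lines, and form $g_p=\sum_aO_{ap}z_a$ for each point $p$. Identify columns with pairs $(\ell,p)$, $\ell\in[D]$. Query each of the $T=n^2$ entries once. The sign of entry $(i,(\ell,p))$ is drawn independently with mean $\sin(g_p(\ell))$. Computing these means to $O(\log n)$ bits changes the law of the list by $o(1)$ in total variation. In the random case, the signs are uniform and independent.

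Consider the planted case. With probability $1-o(1)$, $\|\theta\|_1\ge\sqrt D/2$ and $\|\theta\|_\infty\le D^{-1/3}$. Fix such a $\theta$, and put $y_{(\ell,p)}=\mathrm{sign}(\theta_\ell)$. Fix a row, and let $\xi\in\mathbb R^L$ collect its sparse coefficients. Given $\xi$, the vectors $g_p$ are independent with law $\mathcal N((O^\top\xi)_p\theta/\sqrt2,\ I-\theta\theta^\top/2)$. The signs at the point $p$ therefore have expected inner product $\phi((O^\top\xi)_p)$ with $y$, where
\[
\phi(x)=\sum_{\ell=1}^De^{-1/2+\theta_\ell^2/4}\sin\big(x|\theta_\ell|/\sqrt2\big).
\]
The function $\phi$ is odd. It satisfies $|\phi(x)|\le|x|\sqrt D$ everywhere, and $\phi(x)\ge x\sqrt D/10$ for $0\le x\le D^{1/3}$.

Label the row by the line $a$ that maximizes $\pi_a(\xi)=\sum_{p\in a}\phi((O^\top\xi)_p)$. Let $\bar\pi(\xi)$ be the average of $\pi_a(\xi)$ over all lines. It is odd in $\xi$, so the row's expected payoff is $\E[\max_a\pi_a-\bar\pi]$. With probability at least $1/(2e)$, $\xi=\sqrt L\,e_a$ for some line $a$. In that case $(O^\top\xi)_p$ takes one value $x_1\in[\sqrt q/2,\sqrt L]$ on $a$, and one value $x_0\in[-\sqrt L,0]$ off $a$. Since $\sqrt L\le D^{1/3}$,
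\[
\pi_a-\bar\pi=\frac{(q+1)q^2}L\big(\phi(x_1)-\phi(x_0)\big)=\Omega(q^{3/2}\sqrt D)=\Omega(\sqrt{qn}).
\]
So the labeling earns at least $4c\sqrt{qnT}$ in expectation, for an absolute constant $c>0$.

Given $\xi$, the payoff of a row has variance at most $2n$. Drawing the signs contributes at most $n$, and the Gaussian Poincar\'e inequality bounds the contribution of the $g_p$ by $n$. The conditional mean is at most $\sqrt{LD}\,\|\xi\|$ in absolute value, and $\E\|\xi\|^2=L$. The rows are independent given $\theta$, so the total variance is at most $(L+2)n^2=o(qnT)$. Hence $\OPT\ge3c\sqrt{qnT}$ with probability $1-o(1)$.

Suppose a polynomial time learner has regret at most $c\sqrt{qnT}$. Apply Lemma~\ref{l:test} with the list itself as the input $I$, and answer ``planted'' if $A\ge c\sqrt{qnT}$. By Chebyshev's inequality, the answer is correct with probability $1-o(1)$ in both cases. This contradicts Conjecture~\ref{c:psv}.
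\end{proof}

\end{document}
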